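# Universal Asymptotic Normality of Local Polynomial Regression: a Sharp Criterion Separating the Wrapped Cauchy and von Mises Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the ordinary local polynomial estimator of degree at least one, on a $d$-dimensional torus or cube, is asymptotically normal for every joint distribution with $\mathrm E|Y|^q<\infty$, where $2\le q<\infty$. No design density or smoothness is assumed. The estimator is centred at its conditional mean, and its distance from normality is averaged over the points of positive conditional variance. For non-increasing integrable kernels with mildly regular tails, and bandwidths with $h\to0$ and $nh^d\to\infty$, the necessary and sufficient condition is $\liminf n^{1-2/q}h^{-2}K(b/h)>0$ for some $b>0$.

When only a finite variance is assumed, the wrapped Cauchy kernel on the circle lies exactly on the boundary. For this kernel, normality and consistency of the sandwich variance hold at almost every point of positive variance. The von Mises kernel fails for every bandwidth sequence tending to zero. Along a subsequence its estimator can have a Cauchy limit, and its usual confidence interval can have coverage tending to zero although there is no bias.

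## 1 Introduction

Let $(Y_1,\Theta_1),\dots,(Y_n,\Theta_n)$ be independent copies of $(Y,\Theta)$, where $Y$ is real and $\Theta$ is an angle with distribution $\mu$. Write

$$Y_i=m(\Theta_i)+\varepsilon_i,\qquad m(\theta):=\mathrm E[Y|\Theta=\theta],\qquad v(\theta):=\mathrm{Var}[Y|\Theta=\theta].$$

The sine local linear regression (S-LLR) of [8] estimates $m(\theta)$ by the intercept in the minimizer of

$$\sum_{i=1}^n\{Y_i-\beta_0-\beta_1\sin(\Theta_i-\theta)\}^2K_i, \tag{1}$$

where $K_i$ is a kernel weight.

Tsuruta and Sagae [18] studied the asymptotic normality of S-LLR, with a view to confidence intervals, under a smooth positive design density and continuous $v$. They reported the rate $n^{-4/5}$ for the mean integrated squared error (MISE) with the von Mises (VM) kernel and $n^{-2/3}$ with the wrapped Cauchy (WC) kernel. In their small samples, however, the slower kernel was much more stable. This suggests a question: for which kernels does the normal approximation need no assumption beyond a moment of $Y$?

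Work on inference for local polynomials, such as [1] and [3], assumes that the design behaves locally like a positive density. For discrete designs, [14] assumes that no observation has a dominant weight, a condition that goes back to [12]. [17] proved normality without a density for a nearest neighbour average. The distribution-free theory of [16], [6] and [10] concerns consistency, and it reaches local polynomials by trimming their weights [16] or bounding their coefficients [13]. [15] exposed the instability of local polynomials, and [11] and [5] showed that kernels of unbounded support can stabilize them under regular designs. We know of no central limit theorem for the unmodified estimator that covers every design.

In section 2 we give a necessary and sufficient condition for such a theorem, in every dimension and degree and for every finite moment order $q\ge2$. We also obtain confidence intervals that are valid for every design, under smoothness of $m$ and undersmoothing.

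In section 3 we show what can happen when the condition fails, and apply this to the VM kernel.

In section 4 we prove stronger, pointwise results for the WC kernel under $\mathrm EY^2<\infty$ alone.

In section 5 we compare kernels. On the circle, no kernel in our class that makes S-LLR normal for all finite-variance laws can improve on the order $n^{-2/3}$. The classical setting of the rate $n^{-4/5}$ is compatible with universal normality exactly when $q>5/2$.

## 2 Sine local polynomial regression

We treat two sample spaces together.

- On the torus $(\mathbb R/2\pi\mathbb Z)^d$, put $\varphi(t):=\sin t$ and $\|y-\theta\|^2:=\sum_k4\sin^2\{(y_k-\theta_k)/2\}$.
- On the cube $[-\pi,\pi]^d$, put $\varphi(t):=t$ and let $\|\cdot\|$ be the Euclidean norm.

Let $V_\theta$ be the space of polynomials of total degree at most $p$ in $\varphi(y_1-\theta_1),\dots,\varphi(y_d-\theta_d)$. Put $u_i:=\|\Theta_i-\theta\|/h$ and $K_i:=K(u_i)$, and let $\hat P$ minimize $\sum_iK_i\{Y_i-P(\Theta_i)\}^2$ over $V_\theta$. When $\hat P(\theta)$ is unique, the estimator is

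$$\hat m(\theta):=\hat P(\theta)=\sum_{i=1}^nW_iY_i,$$

with weights depending on $\theta$ and $\boldsymbol\Theta_n:=(\Theta_1,\dots,\Theta_n)$. The torus with $d=p=1$ gives (1).

**Definition 1.** *A kernel is a non-increasing function $K:[0,\infty)\to[0,1]$ with the following properties.*

*(a) $K(0)=K(0+)=1$ and $\int_0^\infty u^{d-1}K(u)\,du<\infty$.*

*(b) There are $\gamma>1$ and $C<\infty$ such that, for all large $u$, $K$ is continuous at $u$ and $K(u)^2\le CK(\gamma u)$.*

Condition (b) is automatic for compactly supported kernels. It also holds for $e^{-u^2/2}$ and for $(1+u^2)^{-\alpha/2}$ with $\alpha>d$. Throughout, $h=h_n$ is non-random and

$$h\to0,\qquad nh^d\to\infty. \tag{2}$$

The conditional variance and its usual sandwich estimate are

$$\sigma_n^2:=\sum_iW_i^2v(\Theta_i),\qquad \hat\sigma_n^2:=\sum_iW_i^2\{Y_i-\hat P(\Theta_i)\}^2 .$$

For fixed $z>0$ put $\mathrm{CI}_n(\theta):=[\hat m(\theta)-z\hat\sigma_n,\ \hat m(\theta)+z\hat\sigma_n]$. With $\Phi$ the standard normal distribution function, put

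$$\Delta_n(\theta):=\sup_t\left|\Pr\left(\frac{\hat m(\theta)-\mathrm E[\hat m(\theta)|\boldsymbol\Theta_n]}{\sigma_n}\le t\ \Big|\ \boldsymbol\Theta_n\right)-\Phi(t)\right|.$$

If $\hat m(\theta)$ is not unique or $\sigma_n=0$, we set $\Delta_n(\theta):=1$ and $\mathrm{CI}_n(\theta):=\emptyset$.

**Definition 2.** *Let $\mathcal P_q$ be the set of all laws of $(Y,\Theta)$ with $\mathrm E|Y|^q<\infty$. The estimator is universally normal on $\mathcal P_q$ if, for each law in $\mathcal P_q$,*

$$\int_{\{v>0\}}\mathrm E[\Delta_n(\theta)]\,\mu(d\theta)\to0 .$$

The law is fixed as $n\to\infty$, and no uniformity over $\mathcal P_q$ is required. Our main result is the following.

**Theorem 1.** *Let $p\ge1$ and $2\le q<\infty$, let $K$ be a kernel, and assume (2). The estimator is universally normal on $\mathcal P_q$ if and only if, for some $b>0$,*

$$\liminf_{n\to\infty}\ n^{1-2/q}\,h^{-2}K(b/h)>0 . \tag{3}$$

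*For $p=0$ it is universally normal on $\mathcal P_2$ without (3).*

Appendix A proves sufficiency. Necessity follows from Theorem 3 below.

Condition (3) involves only the weight given to observations at a fixed distance from $\theta$. These observations act as a ridge penalty of size $nh^{-2}K(b/h)$ on the local slope. The penalty must be large enough to control the largest squared response, which is $o_p(n^{2/q})$.

**Theorem 2.** *In the setting of Theorem 1, suppose that (3) holds for every $b>0$ and that $K(u)=O(u^{-2\beta})$ for some $\beta\in[1,p+1]$. Consider a law in $\mathcal P_q$. Suppose either that $m$ is constant, or that $m$ is Hölder of order $\beta$ and $nh^{2\beta}\to0$. Then*

$$\int_{\{v>0\}}\big|\Pr\{m(\theta)\in\mathrm{CI}_n(\theta)\}-\{2\Phi(z)-1\}\big|\,\mu(d\theta)\to0 .$$

Here Hölder of order $\beta$ means that the derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. The proof is in Appendix B. The conditions on $K$ and $h$ hold, for example, when $K(u)=(1+u^2)^{-\beta}$, $d<2\beta<q$ and $h=n^{-1/(2\beta)}/\log n$.

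## 3 Theoretical properties of the von Mises kernel

We first describe the failure of (3) for a general kernel.

**Theorem 3.** *Let $p\ge1$, $2\le q<\infty$ and $h\to0$. Suppose that the kernel $K$ violates (3) for every $b>0$. Then there are a design $\mu$, a compact set $\mathcal C$ with $\mu(\mathcal C)\ge1/2$, a subsequence $n_j$, and two laws in $\mathcal P_q$ with design $\mu$, $m\equiv0$ and $v>0$, for which the following hold.*

*(a) Under the first law, for every $\theta\in\mathcal C$ there are scales $s_j=s_j(\theta,\boldsymbol\Theta_{n_j})>0$ such that the conditional distribution of $\hat m(\theta)/s_j$ given $\boldsymbol\Theta_{n_j}$ converges weakly, in probability, to the standard Cauchy distribution.*

*(b) Under the second law, $\Pr\{m(\theta)\in\mathrm{CI}_{n_j}(\theta)\}\to0$ for $\mu$-almost every $\theta\in\mathcal C$ and every $z>0$.*

*If the hypothesis holds for every finite $q$, both laws can be chosen so that $Y$ has moments of all orders.*

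The proof is in Appendix C. The Kolmogorov distance between a centred Cauchy law and $N(0,1)$ is bounded away from zero over all scales. Hence (a) proves the necessity in Theorem 1. The design in Theorem 3 is singular and $v$ is unbounded, so there is no conflict with the classical limit theorems.

On the circle, $K(u)=e^{-u^2/2}$ gives $K_i=\exp[\kappa\{\cos(\Theta_i-\theta)-1\}]$ with $\kappa=h^{-2}$, which is the VM kernel. The expression in (3) equals $n^{1-2/q}\kappa e^{-b^2\kappa/2}$. Theorems 1 and 3 therefore give the following.

**Corollary 1.** *Assume (2). S-LLR with the VM kernel is never universally normal on $\mathcal P_2$. For $2<q<\infty$, it is universally normal on $\mathcal P_q$ if and only if $\kappa=O(\log n)$. If $\kappa/\log n$ is unbounded, both failures in Theorem 3 occur with responses having moments of all orders.*

The last statement covers the usual choice $\kappa\asymp n^{2/5}$ and all undersmoothing choices.

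## 4 Theoretical properties of the wrapped Cauchy kernel

The WC kernel with concentration $\rho$ is proportional to $\{1+\rho^2-2\rho\cos(\Theta_i-\theta)\}^{-1}$. It corresponds to

$$K(u)=\frac1{1+u^2},\qquad h=\frac{1-\rho}{\sqrt\rho}.$$

For $q=2$, condition (3) says that $K(b/h)\ge ch^2$ for some $c>0$ and all large $n$. The WC kernel satisfies this for every bandwidth sequence, while a kernel with $K(u)=o(u^{-2})$ satisfies it for none. For the WC kernel we can also remove the average over $\theta$.

**Theorem 4.** *Let $d=1$, $p\ge1$ and $K(u)=1/(1+u^2)$, and assume $h\to0$ and $nh\to\infty$. For every law with $\mathrm EY^2<\infty$, the following hold at $\mu$-almost every $\theta$ with $v(\theta)>0$.*

*(a) $\Delta_n(\theta)\to0$ and $\hat\sigma_n/\sigma_n\to1$ in probability. In particular,*

$$\frac{\hat m(\theta)-\mathrm E[\hat m(\theta)|\boldsymbol\Theta_n]}{\hat\sigma_n}\xrightarrow{d}N(0,1).$$

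*(b) If $\mathrm E|Y|^3<\infty$, then $\Delta_n(\theta)=O_p\{(nh)^{-1/2}\}$.*

*(c) If $m$ is Lipschitz and $nh^2\log^2n=O(1)$, then $\Pr\{m(\theta)\in\mathrm{CI}_n(\theta)\}\to2\Phi(z)-1$.*

The proof is in Appendix D. In (a) and (b) the functions $m$ and $v$ are merely measurable. The design may be any mixture of discrete, singular and absolutely continuous parts.

## 5 Comparison of kernels

Theorem 1 determines what universal normality costs in accuracy.

**Corollary 2.** *Let $p\ge1$, and consider kernels as in Definition 1 and bandwidths satisfying (2).*

*(a) If $d\ge2$, no such estimator is universally normal on $\mathcal P_2$.*

*(b) Suppose that S-LLR on the circle is universally normal on $\mathcal P_2$. Let $\Theta$ be uniform and $Y=\cos\Theta+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $\Theta$. Then $\mathrm{MISE}:=\int\mathrm E[(\hat m-m)^2|\boldsymbol\Theta_n]\,d\mu$ is at least of order $n^{-2/3}$, that is, $n^{-2/3}/\mathrm{MISE}=O_p(1)$.*

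*(c) Let $h\asymp n^{-1/(d+4)}$. A kernel with finite second moment, $\int u^{d+1}K(u)\,du<\infty$, that gives universal normality on $\mathcal P_q$ exists if and only if $q>2+d/2$.*

The proof is in Appendix E. Table 1 evaluates (3) for common kernels.

Table 1: Conditions for universal normality of S-LLR on the circle, under (2).

| Kernel | $q=2$ | $2<q<\infty$ | At $h\asymp n^{-1/5}$ |
|---|---|---|---|
| Compact support | never | never | no finite $q$ |
| VM | never | $\kappa=O(\log n)$ | no finite $q$ |
| WC cubed | never | $\liminf n^{1-2/q}h^4>0$ | $q\ge10$ |
| WC squared | never | $\liminf n^{1-2/q}h^2>0$ | $q\ge10/3$ |
| WC | always | always | $q\ge2$ |

## 6 Conclusion

Within Definition 1 and under (2), local averages are universally normal with any kernel. Once a slope is fitted, universal normality is equivalent to the tail condition (3). On the circle, and with finite variance alone, the Cauchy tail is the lightest one allowed. The slow rate $n^{-2/3}$ reported in [18] is then unavoidable for S-LLR. We have proved the almost-everywhere form of the limit theorem only for the Cauchy tail in dimension one, and its exact range for other kernels remains open.

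## Appendix A

This appendix contains common tools and the sufficiency part of Theorem 1. Constants $c,C>0$ may depend on $d$, $p$, $K$, the bandwidth sequence and the law, but not on $n$. Fix $u_0\in(0,1]$ with $K(u_0)\ge1/2$. Monotonicity and integrability give $u^dK(u)\to0$, so $uK(u)$ is bounded.

All the spaces $V_\theta$ lie in one space $V$ of trigonometric or algebraic polynomials, of finite dimension $D$. Identifying a function with its values at the design points, put

$$G(f,g):=\sum_iK_if_ig_i,\qquad G(f):=G(f,f),\qquad S:=\sum_iK_i .$$

Let $\Pi$ be the $G$-orthogonal projection onto $V_\theta$. Define

$$\ell(y):=\sup\{P(y)^2:P\in V_\theta,\ G(P)\le1\},\qquad \ell:=\ell(\theta).$$

The leverages are $H_i:=K_i\ell(\Theta_i)$, with $H_i:=0$ if $K_i=0$. They are the diagonal entries of a projection matrix, so $H_i\le1$ and $\sum_iH_i\le D$.

If $\ell<\infty$, there is $Q\in V_\theta$ with $G(Q,P)=P(\theta)$ for all $P\in V_\theta$. Then $\hat m(\theta)$ is unique, $W_i=K_iQ(\Theta_i)$, and

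$$Q(\theta)=G(Q)=\ell\ge\frac1S\ge\frac1n,\qquad W_i^2\le\ell K_iH_i,\qquad\sum_iW_i^2\le\ell,\qquad\Big(\sum_iW_if_i\Big)^2\le\ell G(f). \tag{4}$$

If $e_1,\dots,e_n$ are independent and centred given the design, expansion in a $G$-orthonormal basis gives

$$\mathrm E[G(\Pi e)|\boldsymbol\Theta_n]=\sum_iK_iH_i\mathrm{Var}[e_i|\boldsymbol\Theta_n]. \tag{5}$$

**Lemma 1.** *Let $Z_i$ be independent and centred with $\sum_i\mathrm EZ_i^2=1$. For $\eta>0$ put $L(\eta):=\sum_i\mathrm E[Z_i^2I\{Z_i^2>\eta\}]$. Then*

$$\sup_t\Big|\Pr\Big(\sum_iZ_i\le t\Big)-\Phi(t)\Big|\le4.1\sum_i\mathrm E\min(Z_i^2,|Z_i|^3)\le4.1\{\sqrt\eta+L(\eta)\},$$

*and $\mathrm E|\sum_iZ_i^2-1|\le\sqrt\eta+2L(\eta)$.*

*Proof.* The first inequality is from [4], and the second follows by splitting at $Z_i^2=\eta$. For the last claim, $\sum_iZ_i^2I\{Z_i^2\le\eta\}$ has variance at most $\eta$, and the remaining sum has mean $L(\eta)$. □

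**Lemma 2.** *For each Borel set $U$ there is a linear map $P\mapsto P^*$ on $V$ such that $P^*=P$ on $U$ outside one $\mu$-null set. Moreover, with probability tending to one,*

$$\sup|P^*|^2+\mathrm{Lip}(P^*)^2\le\frac{C_U}n\sum_{\Theta_i\in U}P(\Theta_i)^2\qquad\text{for all }P\in V .$$

*Proof.* Let $V_0$ consist of the elements of $V$ that vanish $\mu$-almost everywhere on $U$. Let $P^*$ be the projection along $V_0$ onto a fixed complement. A finite basis of $V_0$ supplies the null set. On the complement, $\int_UP^2d\mu$ is positive definite, and its empirical Gram matrix converges. The bound follows from the equivalence of norms in finite dimension. □

Now take $\theta=\Theta_0$, where $\Theta_0\sim\mu$ is independent of the data, and fix a Borel set $E$. Statements in probability will refer to the event $\{\Theta_0\in E\}$. For $h\le1$, divide the sample space into congruent cubes of side at least $ch$ and diameter at most $u_0h$. Call their intersections with $E$ cells. Let $A_0$ be the cell containing $\Theta_0$, and put

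$$\nu:=n\mu(A_0),\qquad N:=\#\{1\le i\le n:\Theta_i\in A_0\},$$

$$\ell_0:=\sup\Big\{P(\Theta_0)^2:P\in V,\ \sum_{i\ge1,\ \Theta_i\in A_0}P(\Theta_i)^2\le1\Big\}.$$

Part (ii) of the next lemma is the covering argument of [7]. Part (iii) uses exchangeability of leverages, as in [9].

**Lemma 3.** *(i) $\nu\to\infty$ and $N/\nu\to1$ in probability.*

*(ii) For $f\ge0$ and any $h\le1$, $\mathrm E[I\{\Theta_0\in E\}\nu^{-1}\sum_iK_if(\Theta_i)]\le C\int f\,d\mu$.*

*(iii) $\ell_0=O_p(1/\nu)$.*

*Proof.* There are at most $Ch^{-d}$ cells, so $\Pr(\Theta_0\in E,\ \nu\le t)\le Ct/(nh^d)$. Chebyshev's inequality, given $\Theta_0$, completes (i).

The expectation in (ii) is at most

$$\int f(y)\sum_A\sup_{\theta\in A}K(\|y-\theta\|/h)\,\mu(dy),$$

where the sum is over cells. That sum is at most $C\sum_{k\ge0}(1+k)^{d-1}K(ck)<\infty$.

For (iii), condition on the cell memberships of $\Theta_0,\dots,\Theta_n$. The $N+1$ points in $A_0$ are exchangeable. Their leverages in the unweighted regression on $V$ sum to at most $D$. The leverage of $\Theta_0$ is $\ell_0/(1+\ell_0)$, read as $1$ if $\ell_0=\infty$. Its conditional mean is therefore at most $D/(N+1)$, and (iii) follows from (i). □

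*Proof of sufficiency in Theorem 1.* Take $E=\{v\ge v_0\}$ with $v_0>0$. It suffices to prove $\Delta_n(\Theta_0)\to0$ in probability on $\{\Theta_0\in E\}$, and then let $v_0\downarrow0$. Put $\lambda:=n^{2/q}$.

*Step 1: the variance.* On $A_0$ we have $K_i\ge1/2$. Hence $\ell\le2\ell_0$, which is finite with probability tending to one. Also,

$$\sigma_n^2\ge\frac{v_0}4\sum_{i\ge1,\ \Theta_i\in A_0}Q(\Theta_i)^2\ge\frac{v_0\ell^2}{4\ell_0}.$$

Lemma 3(ii) gives $S=O_p(\nu)$. With $\omega_i:=W_i^2/\sigma_n^2$, (4) and Lemma 3(iii) give

$$\Gamma:=\frac{\ell}{\sigma_n^2}\le\frac{4\ell_0S}{v_0}=O_p(1),\qquad\omega_i\le\Gamma K_iH_i . \tag{6}$$

*Step 2: the leverages.* Fix finitely many balls of radius $b/2$ such that every ball of radius $b/4$ lies in one of them. Fix also a finite partition into sets of diameter at most $(\gamma-1)b/4$. We work on the event that $N\ge1$ and that Lemma 2 holds for all these sets. Let $P\in V_\theta$ satisfy $G(P)\le1$.

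Suppose that $\|\Theta_i-\theta\|\le b/4$. Choose a ball $U$ of the cover that contains the ball of radius $b/4$ about $\theta$. For large $n$ it contains $A_0$. All weights in $U$ are at least $K(b/h)$, so (3) gives

$$\mathrm{Lip}(P^*)^2\le\frac C{nK(b/h)}\le\frac C{\lambda h^2}.$$

Some design point in $A_0$ has $P^2\le2/N$, and its distance from $\Theta_i$ is at most $(1+u_i)h$. Consequently,

$$\ell(\Theta_i)\le C\left(\frac1N+\frac{1+u_i^2}\lambda\right)\qquad\text{if }\|\Theta_i-\theta\|\le b/4 . \tag{7}$$

Suppose instead that $\|\Theta_i-\theta\|>b/4$ and $K_i>0$. The set of the partition containing $\Theta_i$ lies within distance $\gamma\|\Theta_i-\theta\|$ of $\theta$. For large $n$ its weights are at least $K(\gamma u_i)\ge K_i^2/C$. Lemma 2 gives $P(\Theta_i)^2\le C/(nK_i^2)$, that is, $K_iH_i\le C/n$.

Since $(1+u^2)K(u)^2$ is bounded and $\lambda\le n$, both cases give

$$K_iH_i\le C(K_i/N+1/\lambda). \tag{8}$$

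When $p=0$ we have $H_i=K_i/S\le2/N$, so (8) holds without (3).

*Step 3: Lindeberg's condition.* Put $\tau(y,t):=\mathrm E[\varepsilon^2I\{\varepsilon^2>t\}|\Theta=y]$. The conditional Lindeberg sum for $Z_i=W_i\varepsilon_i/\sigma_n$ is

$$L_n(\eta)=\sum_i\omega_i\tau(\Theta_i,\eta/\omega_i).$$

Consider the event that $\nu\ge t$ and that $\omega_i\le M\max(K_i/\nu,1/\lambda)$ for all $i$. By (6), (8) and Lemma 3(i), the upper limit of its failure probability is arbitrarily small for large $M$, whatever the fixed $t$. On this event,

$$L_n(\eta)\le\frac M\nu\sum_iK_i\tau(\Theta_i,\eta t/M)+\frac M\lambda\sum_i\tau(\Theta_i,\eta\lambda/M).$$

By Lemma 3(ii), the first term has mean at most $CM\,\mathrm E[\varepsilon^2I\{\varepsilon^2>\eta t/M\}]$, which tends to zero as $t\to\infty$. Since $n\lambda^{-q/2}=1$, the second has mean at most

$$M(\eta/M)^{1-q/2}\,\mathrm E[|\varepsilon|^qI\{\varepsilon^2>\eta\lambda/M\}]\to0 .$$

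Thus $L_n(\eta)\to0$ in probability for each $\eta>0$. Lemma 1 completes the proof. □

## Appendix B

*Proof of Theorem 2.* We keep the setting of Appendix A and take $b$ equal to four times the diameter of the sample space. Then (7) holds for all $i$. Since $u^2K(u)$ is bounded,

$$H_*:=\max_iH_i\le C(1/N+1/\lambda)$$

with probability tending to one.

Taylor expansion in the local coordinates $\varphi(y_k-\theta_k)$ gives $P_\theta\in V_\theta$ such that $r:=m-P_\theta$ satisfies $|r(y)|\le C\|y-\theta\|^\beta$. Away from $\theta$ this inequality follows from boundedness. Hence $G(r)\le Cnh^{2\beta}\to0$. If $m$ is constant, take $r=0$. By (4) and (6), the squared bias is at most

$$\ell G(r)=\Gamma\sigma_n^2G(r)=o_p(\sigma_n^2).$$

The residual vector is $\varepsilon+(r-\Pi r)-\Pi\varepsilon$. Step 3 and Lemma 1 give $\sum_i\omega_i\varepsilon_i^2\to1$ in probability. By (6),

$$\sum_i\omega_i(r-\Pi r)_i^2\le\Gamma G(r)=o_p(1),\qquad\sum_i\omega_i(\Pi\varepsilon)_i^2\le\Gamma H_*G(\Pi\varepsilon).$$

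By (5), the conditional mean of $H_*G(\Pi\varepsilon)$ is $H_*\sum_iK_iH_iv(\Theta_i)$. We bound it in two cases.

- If $N\le\lambda$, it is at most $CN^{-2}\sum_iK_iv(\Theta_i)=O_p(1/N)$, by Lemma 3.
- If $N>\lambda$, it is at most $CD\lambda^{-1}\max_iv(\Theta_i)$. This is $o_p(1)$ because $\mathrm E[v(\Theta)^{q/2}]<\infty$.

Therefore $\hat\sigma_n/\sigma_n\to1$, and

$$\frac{\hat m(\Theta_0)-m(\Theta_0)}{\hat\sigma_n}-\frac{\sum_iW_i\varepsilon_i}{\sigma_n}\to0$$

in probability on $\{\Theta_0\in E\}$. Condition on $\Theta_0$, apply Theorem 1, and let $v_0\downarrow0$. □

## Appendix C

*Proof of Theorem 3.* The design is a Cantor measure with light atoms placed near it. Here $c$ and $C$ depend only on $d$, $p$ and $K$.

*Step 1: the design.* Put

$$c_0:=\frac{u_0}{2(p+2)\sqrt d},\qquad\mathcal Z:=\{1,\dots,p+1\}^d,\qquad J_j:=2^{j-1}(p+1)^d .$$

Start with $n_0:=1$ and $\mathcal C_1:=\{0\}$. At stage $j$ we have a set $\mathcal C_j$ of $2^{j-1}$ centres and finitely many atoms from earlier stages. Choose $b_j\in(0,1]$ so that all these points are at mutual distance at least $3b_j$. Put $y_j:=\max\{1,\ 2^{-k}n_k^{1/q}:1\le k<j\}$. Choose $\eta_j>0$ with

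$$\eta_j\le\frac{2^{-j}}{j^5J_jy_j},\qquad J_j\eta_j^2\le\frac1{n_{j-1}}, \tag{9}$$

and put $\Lambda_j:=8^j/\eta_j^2$. For $n=n_j$, to be chosen below, and $h=h_n$, define

$$r_j:=c_0h,\qquad\delta_j:=\eta_jn^{1/q-1/2},\qquad t_j:=\delta_jr_j,\qquad A_j:=8^{-j}n\delta_j^2=n^{2/q}/\Lambda_j .$$

The $J_j$ atoms of stage $j$ are the points $x+r_j\zeta$ with $x\in\mathcal C_j$ and $\zeta\in\mathcal Z$. Each receives mass $A_j/n$. The next centres are $\mathcal C_{j+1}:=\mathcal C_j\cup(\mathcal C_j+t_j\boldsymbol e_1)$, where $\boldsymbol e_1$ is the first coordinate vector.

Choose $n_j>n_{j-1}$ so that the following hold.

i) $nh^{-2}K(b_j/h)\le A_j$.

ii) $h\le b_j$, and on $[b_j/h,\infty)$ the kernel is either zero, or positive and continuous.

iii) $n2^{-j-1}\ge\Lambda_j$, and every atom of stage at most $j$ has mass at least $\Lambda_j/n$.

iv) If $j\ge2$, then $t_j\le8^{-j}t_{j-1}$ and $t_j^2\le r_{j-1}^{2p}/\Lambda_{j-1}$. Moreover, $K(x/h_{n_{j-1}})\le2K(x'/h_{n_{j-1}})$ whenever $x$ and $x'$ lie between $b_{j-1}$ and the diameter of the sample space and $|x-x'|\le2t_j$.

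Condition i) holds for infinitely many $n$ because (3) fails. The others hold for all large $n$, because $t_j\le h\to0$ and $A_j\to\infty$. The last part of iv) uses ii) at the preceding stage. The new centres and atoms are distinct from one another and from the earlier atoms, so the induction continues.

The atoms of stage $j$ have total mass at most $8^{-j}/n_{j-1}$. Give the remaining mass, which exceeds $1/2$, to the law of $\sum_k\chi_kt_k\boldsymbol e_1$, where the $\chi_k$ are independent and uniform on $\{0,1\}$. Let $\mathcal C$ be the support of this law. This defines $\mu$.

From now on $n=n_j$ and $j$ is large. Fixing $\chi_1,\dots,\chi_j$ divides $\mathcal C$ into $2^j$ blocks, each of diameter at most $2t_{j+1}$ and mass at least $2^{-j-1}$. Each centre in $\mathcal C_j$ has two blocks and $(p+1)^d$ atoms of stage $j$ within distance $u_0h/2$. Call these its cluster. For $\theta\in\mathcal C$, the weights in the cluster of $\theta$ are at least $1/2$. Other clusters and earlier atoms are at distance at least $b_j$ from $\theta$.

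Let $\Omega_j$ be the event that no atom of a later stage is sampled, and that the count in every block and at every atom of stage at most $j$ is between half and twice its mean. There are at most $C2^j$ such counts. By iii) and Chebyshev's inequality,

$$\Pr(\Omega_j^c)\le8^{-j}+C2^j/\Lambda_j\to0 .$$

We work on $\Omega_j$ and fix $\theta\in\mathcal C$. Let $\mathcal I$ index the observations at atoms of stage $j$.

*Step 2: the leverages are small.* Write $P\in V_\theta$ as a polynomial in $w=(\varphi(y_k-\theta_k)/r_j)_{k\le d}$. The atoms in the cluster of $\theta$ have coordinates $\zeta+O(\delta_j+r_j^2)$, $\zeta\in\mathcal Z$. A polynomial of degree at most $p$ is determined by its values on $\mathcal Z$, and this is stable under small perturbations of $\mathcal Z$. Hence

$$\text{every coefficient of }P\text{ has modulus at most }C\max|P|\le C\,G(P)^{1/2}, \tag{10}$$

where the maximum is over those atoms. In particular, $\ell<\infty$ and $\mathrm{Lip}(P)\le Cr_j^{-p}G(P)^{1/2}$.

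Each block or sampled atom contains at least $\Lambda_j/2$ observations, whose weights differ by at most a factor two. If $\Theta_i$ is among them, $K_i>0$ and $G(P)\le1$, then one of them has $P^2\le4/(K_i\Lambda_j)$. The Lipschitz bound and iv) give

$$H_i\le8/\Lambda_j+Cr_j^{-2p}t_{j+1}^2\le C/\Lambda_j\qquad\text{for all }i. \tag{11}$$

*Step 3: some atom has a large weight.* Put $g(y):=\varphi(y_1-\theta_1)/t_j$. Since $p\ge1$, we have $G(Q,g)=g(\theta)=0$. Let $\mathcal B$ be the block in the cluster of $\theta$ that does not contain $\theta$. On $\mathcal B$, the function $g$ has constant sign and $|g|\ge1/2$.

Consider in turn the block of $\theta$, the atoms of its cluster, and all remaining points. By i) and iv),

$$\sum_{\Theta_i\notin\mathcal B}K_ig(\Theta_i)^2\le n\Big(\frac{2t_{j+1}}{t_j}\Big)^2+\frac{CA_j}{\delta_j^2}+\frac{CnK(b_j/h)}{t_j^2}\le C8^{-j}n .$$

By Cauchy–Schwarz and $n\ell\ge1$, these points contribute at most $C8^{-j/2}n\ell$ in modulus to $G(Q,g)$. If $Q>\ell/2$ at every observation in $\mathcal B$, then $\mathcal B$ would contribute at least $2^{-j-5}n\ell$ in modulus. For large $j$ this contradicts $G(Q,g)=0$.

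Thus $Q$ falls from $\ell$ at $w=0$ to at most $\ell/2$ at a point with $|w|\le2\delta_j$. By (10),

$$W_*:=\max_{i\in\mathcal I}|W_i|\ge c\ell/\delta_j . \tag{12}$$

*Step 4: the responses.* Put $M_j:=2jJ_jA_j$ and $a_j:=2^{-j}n_j^{1/q}/M_j$. On $\Omega_j$ we have $|\mathcal I|\le M_j/j$.

Away from the atoms, let $Y=\pm1$ with equal probabilities. At an atom of stage $j$, let $Y=a_j\xi$, where $\xi$ is centred and non-degenerate, $|\xi|\le M_j$, and $\Pr(|\xi|>t)\le1/t$ for $t>0$. Two choices of $\xi$ are made below. For either, $\mathrm E|\xi|^q\le2M_j^{q-1}$. Stage $j$ therefore contributes at most

$$(J_jA_j/n_j)\,a_j^q\,2M_j^{q-1}\le2^{-j} \tag{13}$$

to $\mathrm E|Y|^q$. So the law belongs to $\mathcal P_q$, with $m\equiv0$ and $v>0$.

Write $Y_i=f_i+e_i$, where $f_i:=Y_iI\{i\in\mathcal I\}$. Then $|e_i|\le y_j$. By (4), (9) and (12),

$$\sum_iW_ie_i=O_p(y_j\sqrt\ell),\qquad B_j:=a_jA_jW_*\ge\frac{c\,2^{-j}\sqrt\ell}{jJ_j\eta_j}\ge cj^4y_j\sqrt\ell . \tag{14}$$

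*Step 5: proof of (a).* Let $\xi$ be a standard Cauchy variable clipped at $\pm M_j$. Put $s_j:=a_j\sum_{i\in\mathcal I}|W_i|$ on $\Omega_j$, and $s_j:=1$ otherwise. On $\Omega_j$ we have $s_j\ge B_j/2$.

Clipping affects an observation in $\mathcal I$ with conditional probability at most $1/j$. Without clipping, $\sum_iW_if_i/s_j$ is exactly standard Cauchy. By (14), $\sum_iW_ie_i/s_j\to0$ in probability. This proves (a).

*Step 6: proof of (b).* We use rare large values, in the manner of [2]. Attach a number $x\in[1/2,1]$ to each atom of stage $j$. At that atom, let $\xi=x$ with probability $M_j/(M_j+1)$, and $\xi=-M_jx$ otherwise. With conditional probability at least $1-1/j$, no negative value occurs in $\mathcal I$. In that case $\sum_iW_if_i$ equals

$$F_j:=a_j\sum_{i\in\mathcal I}W_i\,x(\Theta_i).$$

To choose the numbers $x$, first take them independent and uniform on $[1/2,1]$. They do not affect the design. One of them has a coefficient of modulus at least $B_j/2$ in $F_j$. So, given $\theta$ and the design, $|F_j|\le j^{-2}B_j$ has probability at most $8j^{-2}$. By Fubini's theorem, there is a fixed choice for which

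$$\int_{\mathcal C}\Pr(\Omega_j,\ |F_j|\le j^{-2}B_j)\,\mu(d\theta)\le8j^{-2}.$$

These bounds are summable, so the integrand tends to zero for almost every $\theta\in\mathcal C$. For such $\theta$, (14) gives

$$|\hat m(\theta)|/(y_j\sqrt\ell)\to\infty\quad\text{in probability}. \tag{15}$$

When no negative value occurs, $G(f)\le|\mathcal I|a_j^2\le n^{2/q}/A_j=\Lambda_j$. By (4) and (11),

$$\sum_iW_i^2(f-\Pi f)_i^2\le\ell\,(\max_iH_i)\,G(f)\le C\ell .$$

Also $\sum_iW_i^2e_i^2\le y_j^2\ell$. By (4) and (5), $\sum_iW_i^2(\Pi e)_i^2\le\ell G(\Pi e)=O_p(y_j^2\ell)$. Hence $\hat\sigma_n=O_p(y_j\sqrt\ell)$, and (15) proves (b).

Finally, if the hypothesis holds for every finite $q$, use the exponent $q_j=j+1$ in all quantities belonging to stage $j$. That stage then contributes at most $2^{-j}$ to $\mathrm E|Y|^q$ for every $q\in[2,q_j]$, as in (13). Each stage has bounded responses, so all moments are finite. □

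## Appendix D

*Proof of Theorem 4.* Constants may now depend on $\theta$. Write $B(\theta,r)$ for the ball of radius $r$ about $\theta$.

*Step 1: kernel averages.* We use two facts on differentiation of measures (see [6]). For $f\in L^1(\mu)$ and $\mu$-almost every $\theta$,

$$\lim_{r\to0}\frac1{\mu(B(\theta,r))}\int_{B(\theta,r)}|f-f(\theta)|\,d\mu=0,\qquad\liminf_{r\to0}\frac{\mu(B(\theta,r))}r>0 .$$

Fix $\theta$ with $0<v(\theta)<\infty$ at which these hold for $m$, $m^2$, $v$ and $\tau(\cdot,t)$, $t\in\mathbb N$. In part (b), include $\mathrm E[|\varepsilon|^3|\Theta=\cdot\,]$ as well. The first limit then also holds for $f=1$ and $f=\{m-m(\theta)\}^2$. We further require $\theta$ to lie outside the null set of Lemma 2, with $U$ the whole space.

For $k=1,2$, put $\pi_k:=\int K(\|y-\theta\|/h)^k\mu(dy)$ and $S_k:=\sum_iK_i^k$. Then $\pi_k\ge ch$, so $S_k/(n\pi_k)\to1$ in probability by Chebyshev's inequality.

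As in [10], write the integrand of $\pi_k$ as a mixture of indicators of balls about $\theta$. For fixed $r$, balls of radius greater than $r$ have total mixing weight at most $h^2/r^2=o(\pi_k)$. The differentiation property and Markov's inequality now give, for each $f$ above,

$$S_k^{-1}\sum_iK_i^k|f(\Theta_i)-f(\theta)|\to0\quad\text{in probability}. \tag{16}$$

*Step 2: the weights.* Every $K_i$ is at least $ch^2$. By Lemma 2, with probability tending to one, $\mathrm{Lip}(P^*)^2\le CG(P)/(nh^2)$ for all $P\in V_\theta$.

The $K_i$-weighted mean of $P$ has square at most $G(P)/S_1$. Its squared difference from $P(\theta)$ is at most

$$\mathrm{Lip}(P^*)^2\,S_1^{-1}\sum_iK_i\|\Theta_i-\theta\|^2\le CG(P)/S_1,$$

because $K_iu_i^2\le1$. Hence $\ell\le C/S_1$, and

$$P(\Theta_i)^2\le CG(P)\left(\frac1{S_1}+\frac{u_i^2}n\right),\qquad H_i\le\frac C{S_1}. \tag{17}$$

Put $w_i:=W_i/\ell$. The function $Q/\ell$ equals one at $\theta$ and has $G(Q/\ell)\le S_1$. The Lipschitz bound gives

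$$(w_i-K_i)^2\le C\frac{S_1}nK_i^2u_i^2=C\frac{S_1}nK_i(1-K_i). \tag{18}$$

In particular, $|w_i|\le C$.

We claim that $\sum_i(w_i-K_i)^2f(\Theta_i)=o_p(S_2)$ for each non-negative $f$ in Step 1.

If $\theta$ is an atom, then $\pi_2\ge\mu\{\theta\}>0$. Dominated convergence gives $\mathrm E\sum_iK_i(1-K_i)f(\Theta_i)=o(n)$, and the claim follows from (18).

Otherwise, (16) and (18) bound the sum by $O_p(S_1^2/n)$, so it suffices to show $\pi_1^2/\pi_2\to0$. For each $r>0$,

$$\pi_1\le\{\mu(B(\theta,r))\pi_2\}^{1/2}+h^2/r^2 .$$

Thus $\limsup\pi_1^2/\pi_2\le\mu(B(\theta,r))$, which tends to zero with $r$.

The claim and (16) yield

$$S_2^{-1}\sum_iw_i^2f(\Theta_i)\to f(\theta)\quad\text{in probability}. \tag{19}$$

*Step 3: normality and its rate.* By (19), $\sigma_n^2/(\ell^2S_2)\to v(\theta)$. Hence

$$\max_i\omega_i=O_p(1/S_2)=O_p\{1/(nh)\}.$$

For each $t\in\mathbb N$ we therefore have $L_n(\eta)\le\sum_i\omega_i\tau(\Theta_i,t)$ with probability tending to one. The right side tends to $\tau(\theta,t)/v(\theta)$. Letting $t\to\infty$ proves Lindeberg's condition. Lemma 1 gives $\Delta_n(\theta)\to0$ and $\sum_i\omega_i\varepsilon_i^2\to1$ in probability.

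With a third moment, Lemma 1 and (19) give

$$\Delta_n(\theta)\le4.1(\max_i\omega_i)^{1/2}\sum_i\omega_i\mathrm E[|\varepsilon_i|^3|\Theta_i]=O_p\{(nh)^{-1/2}\}.$$

This proves (b).

*Step 4: the sandwich variance.* Put $r:=m-m(\theta)$ and $R:=\Pi(r+\varepsilon)$. The residual vector is $\varepsilon+r-R$. By (19), $\sum_iw_i^2r_i^2=o_p(S_2)$.

By (16), $G(r)=o_p(S_1)$. By (5), (16) and (17), $G(\Pi\varepsilon)=O_p(1)$. So $G(R)=o_p(S_1)$. From (18), $w_i^2u_i^2\le2K_i+CS_1/n$. Therefore (17) gives

$$\sum_iw_i^2R(\Theta_i)^2\le CG(R)\left(\frac{\sum_iw_i^2}{S_1}+\frac{S_1}n\right)=o_p(S_2),$$

where we used (19) and $S_1^2\le nS_2$. Hence $\hat\sigma_n/\sigma_n\to1$, which completes (a).

*Step 5: the bias.* If $m$ is Lipschitz, then $G(r)\le Cnh^2$. By (4), the squared bias divided by $\sigma_n^2$ is $O_p(nh^2\pi_1/\pi_2)$.

Apply Lemma 3(ii) with $E$ the whole space and $f=1$. Since $\pi_2\ge\mu(A_0)/4$, it gives $\int(\pi_1/\pi_2)\,d\mu\le C$ for all $h\le1$. Sum this bound over $h=2^{-k}$ with weights $k^{-2}$. The resulting series converges almost everywhere, so its terms tend to zero. Both $\pi_1$ and $\pi_2$ change by bounded factors between consecutive dyadic bandwidths. Thus $\pi_1/\pi_2=o\{\log^2(1/h)\}$ for almost every $\theta$.

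Since $1/h\le n$ eventually, the bias is $o_p(\sigma_n)$ under the assumption of (c). Part (c) now follows from (a). □

## Appendix E

*Proof of Corollary 2.* (a) For $d\ge2$ we have $u^2K(u)\to0$. So (3) fails when $q=2$.

(b) Theorem 1 gives $K(b/h)\ge ch^2$ for some $b$ and all large $n$. Take $\theta=\Theta_0$ as in Appendix A, and let MSE be the conditional mean squared error there, infinite if $\hat m(\theta)$ is not unique.

Under the uniform design, $S=O_p(nh)$. By (4) and (6), $1/\sigma_n^2\le\Gamma S=O_p(nh)$. Hence $n^{-2/3}/\mathrm{MSE}=O_p(1)$ along those $n$ for which $h\le n^{-1/3}$.

Along the other $n$, write $Q(y)/\ell=1-g\sin(y-\theta)$, where

$$g=\frac{\sum_iK_i\sin(\Theta_i-\theta)}{\sum_iK_i\sin^2(\Theta_i-\theta)}.$$

The numerator has mean zero and variance at most $Cnh^2$, because $uK(u)$ is bounded. The denominator exceeds $cnh^2$ with probability tending to one. So $g=o_p(1)$, and $W_i\ge K_i/(2S)$ for all $i$ with probability tending to one.

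The estimator reproduces constants and $\sin(\cdot-\theta)$. Its bias therefore has modulus

$$|\cos\theta|\sum_iW_i\{1-\cos(\Theta_i-\theta)\}\ge c|\cos\theta|\,nh^2/S$$

with probability tending to one. Again $n^{-2/3}/\mathrm{MSE}=O_p(1)$. Given the design, $\mathrm{MSE}\le2\,\mathrm{MISE}$ with probability at least $1/2$. This proves (b).

(c) At this bandwidth, (3) says that $K(b/h)\ge ch^{\alpha_*}$ for large $n$, where

$$\alpha_*:=2+(d+4)(1-2/q).$$

A finite second moment implies $K(u)=o(u^{-d-2})$. So (3) requires $\alpha_*>d+2$, which is equivalent to $q>2+d/2$. Conversely, if $\alpha_*>d+2$, the kernel $(1+u^2)^{-\alpha_*/2}$ has a finite second moment and satisfies (3). □
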